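# Exact Scaling Limits for Particle MCMC without Strong Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle Markov chain Monte Carlo is usually run with a number of particles $N$ proportional to the number of observations $T$, and is tuned as if the log-likelihood error were Gaussian. The limit theorem behind this practice needs a strong mixing condition, which fails even for linear Gaussian and stochastic volatility models. We give a necessary and sufficient condition for every stationary hidden Markov model with a Harris ergodic signal and a positive likelihood, when the data come from the model. Let $\sigma^2$ be the expected $\chi^2$-divergence of the smoothing distribution from the predictive distribution, and let $T/N\to\alpha$. If $\sigma^2<\infty$, the log-likelihood error converges to $\mathcal N(-\alpha\sigma^2/2,\alpha\sigma^2)$, and particle Gibbs refreshes the initial state with limiting probability $e^{-\alpha(1+\sigma^2)}$. If $\sigma^2=\infty$, the ratio of the estimated to the true likelihood tends to zero, as does the refresh probability. We compute $\sigma^2$ for linear Gaussian models and show that it is finite for stochastic volatility. For Poisson counts with a Gaussian autoregressive log-intensity it is infinite, so linearly many particles do not suffice.

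## 1 Introduction

Particle filters [12] are a standard tool for learning latent-variable models of sequential data. Their unbiased likelihood estimates are used in particle Markov chain Monte Carlo (MCMC) [2], in variational objectives for deep sequence models [17, 18], in probabilistic programming [25], and in econometrics [19]. In each application, the user must decide how the number of particles $N$ should grow with the length $T$ of the data.

The accepted answer is $N\propto T$. Bérard, Del Moral and Doucet [4] proved that the log-likelihood error is asymptotically Gaussian in this regime, and the theory of optimal tuning takes a Gaussian error as its hypothesis [11, 19, 20, 21]. However, the theorem in [4] requires likelihood ratios between states to be bounded, and the filter to forget its initial state at a uniform geometric rate. These strong mixing conditions exclude most models with unbounded states. To our knowledge, the limit has remained unproved even for a Gaussian autoregression observed in Gaussian noise.

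The obstacle is that the existing analysis uses time-uniform bounds on the error of the particle filter. Without strong mixing, the particles may lose track of the signal. Van Handel's consistency theorem [23] needs a separate tightness hypothesis for this reason, and particle methods can diverge under unstable dynamics [5].

We settle the question for ergodic, correctly specified models without using time-uniform error bounds. The proof rests on two observations. First, only the filter error *multiplied by the likelihood ratio* needs to be small, and unbiasedness controls this product. Second, integrating over the next observation cancels the true predictive density, so the likelihood ratio is a martingale in time and is unlikely ever to be large.

Our contributions are the following.

- We prove the Gaussian limit under a single moment condition, $\sigma^2<\infty$. No compactness, continuity, drift condition or mixing rate is needed.
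- We prove that the condition is necessary: if $\sigma^2=\infty$, the likelihood estimate collapses for every proportionality constant.
- We find the exact limiting probability that particle Gibbs refreshes each state of its trajectory.
- We decide the condition for several standard models, and extend the limits to linear Gaussian models with unstable signals.

### 1.1 Related work

The closest result is [4]. Bounds of order $T/N$ on the relative variance of the likelihood estimate hold under strong mixing [6], and under multiplicative drift conditions that constrain the observations [24]. They give neither a limit law nor a necessary condition. On noncompact spaces, Douc, Moulines and Olsson [10] show that the asymptotic variances of filter estimates are tight, taking $N\to\infty$ at each fixed time. Del Moral and Gerber [9] recently obtained error bounds along whole trajectories for a class of noncompact Feynman–Kac models.

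For particle Gibbs, $N\propto T$ gives uniform ergodicity under strong mixing [3, 15]. Lindsten, Douc and Moulines [15] also treat noncompact models by averaging over the observations, but need $N$ to grow superlinearly. Their bounds hold from every starting trajectory, whereas we compute an exact limit at stationarity. Related coalescent limits for particle genealogies have been established under strong mixing [13].

Our proof combines the standard particle martingale [8], Lindeberg's replacement method, and van Handel's filter stability theorem [22]. Truncation to an event that is typical under the target law is familiar from branching processes [16] and importance sampling [7]. One estimate in the examples uses a Jensen argument of Xu et al. [26].

**Organization.** Section 2 sets up the problem and Section 3 introduces the particle measures used in the analysis. Section 4 states the results and outlines their proofs. Section 5 treats examples and Section 6 concludes. Full proofs are in the appendices.

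## 2 Problem Setup

### 2.1 Background on Particle Filters

**Hidden Markov model.** Let $(X_s)$ be a Markov chain on a Polish space $\mathsf X$, with initial law $\mu$ and kernel $P$. Given the chain, the observations $Y_s$ are independent. They take values in a Polish space and have densities $g(X_s,\cdot)$ with respect to a $\sigma$-finite measure $\lambda$. Throughout, $0<g<\infty$. We write $\nu(f)=\int f\,d\nu$ and $\|\nu\|=\sup_{|f|\le1}|\nu(f)|$.

The data are $Y_{0:T-1}$. Let $p_{s,n}(x)$ be the density of $Y_{s:n-1}$ given $X_s=x$, with $p_{n,n}=1$. The likelihood of the first $n$ observations is $Z_n=\mu(p_{0,n})$. We assume it is finite, as it is almost surely for data from the model. The *predictor* $\eta_s$ is the law of $X_s$ given $Y_{0:s-1}$. The *smoothing law* $\Pi$ is the law of $X_{0:T-1}$ given all the data.

**Bootstrap filter.** Draw $\xi_0^1,\dots,\xi_0^N$ independently from $\mu$. Generation $s$ has normalized weights $w_s^i\propto g(\xi_s^i,Y_s)$. Each particle of the next generation independently selects parent $i$ with probability $w_s^i$, then moves according to $P$. Define
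$$
\hat Z_n=\prod_{s<n}\frac1N\sum_{i=1}^N g(\xi_s^i,Y_s),\qquad \Lambda_n=\frac{\hat Z_n}{Z_n}.
$$
We use $\mathbb E_Y,\mathbb P_Y$ for the randomness of the algorithm given the data, and $\mathbb E,\mathbb P$ when the data are averaged as well.

**Particle Gibbs.** This sampler runs the filter with one lineage fixed to a reference trajectory. It then returns the ancestral path of a particle selected with the weights $w_{T-1}^i$. Time $t$ is *refreshed* if the returned path does not pass through the reference particle at time $t$. Let $r_t$ be the probability of this event, given the data, when the reference has the stationary law $\Pi$.

Let $\pi_{t,k}$ be the total final weight of the descendants of $\xi_t^k$, and put $H_t=1-\sum_k\pi_{t,k}^2$. We use the following fact [2, Section 4]. If the law of the bootstrap filter is reweighted by $\Lambda_T$, a lineage selected with the final weights has law $\Pi$, and the remaining particles form the conditional filter with that reference. The returned lineage is a second independent selection. Therefore
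$$
r_t=\mathbb E_Y[\Lambda_TH_t].\tag{1}
$$

### 2.2 The Proportional Regime

We study $\Lambda_T$ and $r_t$ as $T,N\to\infty$ with $T/N\to\alpha\in(0,\infty)$. Define
$$
h_{s,n}=\frac{p_{s,n}}{\eta_s(p_{s,n})},\qquad h_s=h_{s,T},\qquad W_s=h_s(X_s)\quad\text{for }X_{0:T-1}\sim\Pi .
$$
Thus $h_s$ is the density of the smoothing marginal with respect to the predictor. For data from the model, the true hidden path can serve as the draw from $\Pi$.

## 3 Methodology

Fix the data and a time $t<T$. We encode both the likelihood estimate and the genealogy in one sequence of random measures.

**Unnormalized kernels.** Let
$$
Q_s(x,dx')=\frac{Z_s}{Z_{s+1}}\,g(x,Y_s)P(x,dx'),\qquad Q_{s,n}=Q_s\cdots Q_{n-1}.
$$
Then $\eta_sQ_{s,n}=\eta_n$ and $Q_{s,n}1=h_{s,n}$. We also apply these objects to functions of paths. In that case $Q_s$ appends the new state, $\eta_s$ is the law of $X_{0:s}$ given $Y_{0:s-1}$, and each particle carries its ancestral path.

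**Signed particles.** Give the particles of generation $t$ independent uniform signs $\omega\in\{-1,1\}$, which their descendants inherit. Earlier particles have $\omega=0$. Let $\mathcal F_s$ contain the particles, parents and signs of the generations before $s$. Given $\mathcal F_s$, the signed particles of generation $s$ are i.i.d. Denote their common law by $\zeta_s$ and their empirical measure by $\hat\zeta_s$. The same rule defines $\zeta_T$.

**Unnormalized particle measures.** Put $\gamma_s=\Lambda_s\zeta_s$ and $\hat\gamma_s=\Lambda_s\hat\zeta_s$. For a function $f$ of paths and $\theta\in\{1,\omega\}$,
$$
\gamma_{s+1}(\theta f)=\hat\gamma_s(\theta Q_sf),\qquad
\mathbb E_Y[\hat\gamma_s(\theta f)\mid\mathcal F_s]=\gamma_s(\theta f),\qquad
\mathbb E_Y\gamma_s(f)=\eta_s(f).\tag{2}
$$
The first two identities follow from the definitions, and the third follows by induction. For $\theta=\omega$ and $s<t$, both sides of the first identity vanish. Since the signs are independent of the unsigned particle system,
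$$
\gamma_T(1)=\Lambda_T,\qquad
\mathbb E_Y\Big[1-\frac{\gamma_T(\omega)^2}{\gamma_T(1)^2}\,\Big|\,\text{unsigned system}\Big]=H_t.\tag{3}
$$

**Forgetting and tail coefficients.** Finally, define
$$
\beta_{s,n}=\int\eta_s(dx)\,\|Q_{s,n}(x,\cdot)-h_{s,n}(x)\eta_n\|,\qquad
\kappa_{s,n}(K)=\eta_s\big(h_{s,n}\mathbf 1\{h_{s,n}>K\}\big).
$$
These measures are on $\mathsf X$, so $\beta_{s,n}$ measures the dependence between $X_s$ and $X_n$ given $Y_{0:n-1}$.

## 4 Theoretical Results

### 4.1 Understanding the Limit: From Particles to a Diffusion

We begin informally. By (2), the pair $(M_s,B_s)=(\gamma_s(h_s),\gamma_s(\omega h_s))$ is a martingale given the data, and $M_T=\Lambda_T$. If the particles are accurate, the increment of $M_s$ has conditional variance close to $M_s^2(\eta_s(h_s^2)-1)/N$. This suggests that $M$ is close to a geometric Brownian motion. Likewise, $B/M$ should be close to a Wright–Fisher diffusion, with $1-B^2/M^2$ decaying in mean at rate $\eta_s(h_s^2)/N$.

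The exact variance of the increment contains a factor $\Lambda_s$, which need not be a martingale given the data. The following lemma controls it.

**Lemma 1 (Maximal inequality).** Let $A\ge1$ and $q_A=\mathbb P_Y(\max_{s\le T}\Lambda_s>A)$.

(a) For data generated by the model, $\mathbb Eq_A\le1/A$.

(b) For arbitrary data, $q_A\le(2+4D_T)/A$, where $D_T=N^{-1}\sum_{0\le s<n\le T}\eta_s\big((h_{s,n}-h_s)^2\big)$.

### 4.2 Scaling Limit Analysis

**Assumption 1 (Ergodic model).** The law $\mu$ is invariant, $\|P^n(x,\cdot)-\mu\|\to0$ for every $x$, and the data are generated by the model.

Extend the stationary process to all integer times, and define
$$
\sigma^2=\mathbb E\,\chi^2\Big(\mathrm{Law}(X_0\mid Y_s,\ s\in\mathbb Z)\ \Big\|\ \mathrm{Law}(X_0\mid Y_s,\ s<0)\Big)\in[0,\infty].
$$

**Theorem 1 (Dichotomy).** Suppose Assumption 1 holds. Let $T/N\to\alpha\in(0,\infty)$ and $u\in[0,1)$.

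(a) If $\sigma^2<\infty$, then for every bounded continuous $f$, in probability over the data,
$$
\mathbb E_Yf(\log\Lambda_T)\to\int f\,d\mathcal N\Big(-\frac{\alpha\sigma^2}2,\ \alpha\sigma^2\Big),\qquad
r_{\lfloor uT\rfloor}\to e^{-\alpha(1-u)(1+\sigma^2)}.\tag{4}
$$

(b) If $\sigma^2=\infty$, then $\mathbb E\sqrt{\Lambda_T}\to0$, and $r_{\lfloor uT\rfloor}\to0$ in probability.

The theorem has three consequences.

1. *Acceptance rates.* At stationarity, particle independent Metropolis–Hastings accepts with probability $\mathbb E_Y[\Lambda_T\wedge\Lambda_T']$, where $\Lambda_T'$ comes from an independent run. This minimum has second moment at most one. The acceptance rate therefore tends to $2\,\mathbb P(\mathcal N(0,1)>\sqrt{\alpha\sigma^2/2})$, which is zero if $\sigma^2=\infty$.
2. *Tuning particle Gibbs.* If $\sigma^2<\infty$, the limiting number of refreshments of $X_0$ per unit cost is proportional to $\alpha e^{-\alpha(1+\sigma^2)}$. It is largest at $N\sim(1+\sigma^2)T$, where the refresh probability is $1/e$ for every model.
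3. *Unknown parameters.* Suppose a parameter is drawn from a prior, and Assumption 1 holds for each of its values. By dominated convergence, the limits hold under the joint law of parameter and data. They therefore describe the filter run at a posterior draw.

Part (a) follows from a more general criterion, in which the model may depend on $T$ and the data may have any law.

**Assumption 2.** For some $\sigma^2\in[0,\infty)$, the following hold.

(i) $\lim_{L\to\infty}\limsup_TT^{-1}\sum_{s=L}^{T-1}\mathbb E\beta_{s-L,s}=0$.

(ii) For each $L$, $\lim_{K\to\infty}\limsup_TT^{-1}\sum_{s=L}^{T-1}\mathbb E\kappa_{s-L,s}(K)=0$.

(iii) For each $u\in[0,1)$, $T^{-1}\sum_{s=\lfloor uT\rfloor}^{T-1}W_s\to(1-u)(1+\sigma^2)$ in probability. For each $\varepsilon>0$ there is a $K$ with $\mathbb P\big(\sum_{s<T}W_s\mathbf 1\{W_s>K\}>\varepsilon T\big)\to0$.

(iv) $\lim_{A\to\infty}\limsup_T\mathbb Eq_A=0$.

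**Theorem 2 (General criterion).** Under Assumption 2, the limits (4) hold when $T/N\to\alpha\in(0,\infty)$.

By Lemma 1, condition (iv) holds for every correctly specified model, and for any data for which $D_T$ is bounded in probability.

### 4.3 Proof Outline

**Weighted filter error.** Define
$$
\delta_s=1\wedge\inf_{1\le L\le s,\ K\in\mathbb N}\Big\{\beta_{s-L,s}+\frac{LK}{\sqrt N}+2\sum_{n=s-L}^{s-1}\kappa_{n,s}(K)\Big\},\qquad\bar\delta=\frac1T\sum_{s<T}\delta_s .
$$

**Lemma 2 (Weighted consistency).** For $\theta\in\{1,\omega\}$ and every $f:\mathsf X\to[0,1]$, possibly depending on the data,
$$
\mathbb E_Y\big|\gamma_s\big(\theta(f-\eta_s(f))\big)\big|\le\delta_s .
$$
Under Assumption 2(i) and (ii), $\mathbb E\bar\delta\to0$.

**Comparison with the limit.** Let $G_v$ be lognormal with $\log G_v\sim\mathcal N(-v/2,v)$. For $K\ge2$ and $\varepsilon>0$, put
$$
c_s=\Pi(W_s\wedge K),\qquad V=\frac1N\sum_{s<T}(c_s-1),\qquad V'=\frac1N\sum_{s=t}^{T-1}c_s,
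$$
$$
\mathcal G=\Big\{\sum_{s<T}W_s\mathbf 1\{W_s>K\}\le\varepsilon T\Big\},\qquad\rho=\Pi(\mathcal G^c).
$$
Since $h(h\wedge K)\ge2h-1$ for $h\ge0$, we have $1\le c_s\le K$.

**Proposition 1 (Comparison bound).** Let $\varphi\in C_c^\infty(0,\infty)$, $j\in\{0,1\}$ and $A\ge1$. If $N^{-1}\sum_{s<T}c_s\le R$, then
$$
\Big|\mathbb E_Y[\varphi(\Lambda_T)H_t^j]-e^{-jV'}\mathbb E\varphi(G_V)\Big|
\le C_{\varphi,R}\Big[\underbrace{q_A+A^{-1}}_{\text{stopping}}
+\underbrace{A(\varepsilon+K\rho)}_{\text{truncation}}
+\underbrace{AK^2\bar\delta+A^3K^3N^{-1/2}}_{\text{sampling}}\Big].
$$
Here $V$ is held fixed in $\mathbb E\varphi(G_V)$, and $C_{\varphi,R}$ depends only on $\varphi$ and $R$.

**Collapse.** For the converse, we show that each step reduces a Hellinger affinity. Let $\psi_K(w)=(w\wedge K)^2/w$, and let $\mathcal A_t=\mathbb E_Y\sqrt{\gamma_t(h_t)\Lambda_T}$. In particular, $\mathcal A_0=\mathbb E_Y\sqrt{\Lambda_T}$.

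**Proposition 2 (Collapse bound).** We have $r_t\le2\mathcal A_t^{2/3}$. If $K,K'\ge1$ and $N\ge K^2$, then
$$
\mathcal A_t\le\exp\Big(-\frac1{32N}\sum_{s=t}^{T-1}\big[\Pi(\psi_K(W_s))-2\big]\Big)
+\frac{K^2}N\sum_{s<T}\sqrt{(2K'+6K^2)\delta_s+4\kappa_{s,T}(K')}.
$$

**Passage to a stationary sequence.** The last ingredient lets us apply the ergodic theorem. Write $W_{s,n}=h_{s,n}(X_s)$, evaluated at the true hidden state.

**Lemma 3 (Stationary approximation).** Under Assumption 1, the family $(W_{s,n})_{0\le s\le n}$ is tight. There is a stationary ergodic sequence of finite variables $\bar W_s$, with mean $1+\sigma^2$, such that $W_{s,n}-\bar W_s\to0$ in probability as $s\to\infty$ and $n-s\to\infty$. If $\sigma^2<\infty$, then also $T^{-1}\sum_{s<T}|W_{s,T}-\bar W_s|\to0$ in probability.

Appendix B proves these statements and deduces both theorems.

## 5 Examples

Consider the signal $X_{s+1}=\mathbf AX_s+\mathcal N(0,\Sigma)$ on $\mathbb R^d$, with $\Sigma\succ0$. It satisfies the ergodicity requirement of Assumption 1 when $\mathbf A$ is stable, meaning that its spectral radius is below one. In this section the data come from the model, and a stable signal starts in stationarity unless stated otherwise.

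**Proposition 3.**

(a) *Linear Gaussian models.* Let $Y_s=\mathbf CX_s+\mathcal N(0,\Sigma')$, with $\Sigma'\succ0$ and $(\mathbf A,\mathbf C)$ detectable. Let $\Gamma_{\rm p}$ and $\Gamma_{\rm s}$ be the steady-state prediction and smoothing covariances. If $\mathbf A$ is stable, then (4) holds with
$$
1+\sigma^2=\det\Gamma_{\rm p}/\det\Gamma_{\rm s}.
$$
The same is true for every such $\mathbf A$, stable or not, when $\mu=\mathcal N(0,\Gamma_{\rm p})$.

(b) *Log-concave likelihoods.* Let $\mathbf A$ be stable and each $g(\cdot,y)$ log-concave. If $\sup_{|x-x'|\le a}\chi^2(g(x,\cdot)\,\|\,g(x',\cdot))<\infty$ for some $a>0$, then $\sigma^2<\infty$.

(c) *Poisson counts.* If $d=1$, $\mathbf A$ is stable, and $Y_s\sim\mathrm{Poisson}(e^{X_s})$ given $X_s$, then $\sigma^2=\infty$.

Part (b) covers stochastic volatility, where $Y_s\sim\mathcal N(0,e^{X_s})$. Indeed, $1+\chi^2=(v(2-v))^{-1/2}$ with $v=e^{x-x'}$, which is bounded for $|x-x'|\le1/2$. It also covers logistic observations and additive Laplace noise, whose log-likelihoods are uniformly Lipschitz in $x$. In the model of part (c), the rule $N\propto T$ fails for every constant.

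## 6 Conclusion

For ergodic hidden Markov models, the number $\sigma^2$ decides whether linearly many particles suffice. When it is finite, it determines both the law of the likelihood error and the refresh probabilities of particle Gibbs.

The results have limitations. Convergence is in probability over the data, and the dichotomy assumes a correctly specified model; for other data, Assumption 2 must be checked. We treat multinomial resampling at every step. We do not prove convergence of the moments of $\log\Lambda_T$ or bound mixing times from arbitrary starting points. The required growth of $N$ when $\sigma^2=\infty$ remains to be determined.

## Appendix A: Notation Table

| Notation | Meaning |
|---|---|
| $\eta_s$, $\Pi$ | Predictor and smoothing law |
| $h_s$, $W_s$ | Smoothing density relative to $\eta_s$, and its value on a path from $\Pi$ |
| $\Lambda_s$ | Estimated likelihood divided by true likelihood |
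| $\zeta_s$, $\hat\zeta_s$ | Conditional law and empirical measure of generation $s$ |
| $\gamma_s$, $\hat\gamma_s$ | The same measures multiplied by $\Lambda_s$ |
| $H_t$ | Probability that two selected lineages are distinct at time $t$ |
| $r_t$ | Stationary refresh probability of particle Gibbs |
| $\beta$, $\kappa$, $\delta$ | Forgetting, tail and weighted-error coefficients |

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 1

(a) Condition on $Y_{0:s-1}$ and on generations $0,\dots,s$. The algorithm depends on the signal only through the observations, so $Y_s$ has conditional density $y\mapsto\eta_s(g(\cdot,y))$. The conditional mean of $\Lambda_{s+1}$ is therefore
$$
\Lambda_s\int\frac{\hat\zeta_s(g(\cdot,y))}{\eta_s(g(\cdot,y))}\,\eta_s(g(\cdot,y))\,\lambda(dy)=\Lambda_s .
$$
Apply the maximal inequality for nonnegative martingales.

(b) The martingale $M_s=\gamma_s(h_s)$ has mean one, so $\mathbb P_Y(\max_sM_s>A/2)\le2/A$. Let $\tau$ be the first time that $\Lambda_s>A$. By (2), on $\{\tau=n\}$,
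$$
\Lambda_n-M_n=\sum_{s<n}\mathbf 1\{s<\tau\}\,(\hat\gamma_s-\gamma_s)(h_{s,n}-h_s).
$$
The summands are martingale differences. As $\Lambda_s\le A$ for $s<\tau$, the $s$th has second moment at most $(A/N)\,\eta_s((h_{s,n}-h_s)^2)$. If $\tau=n$ and $M_n\le A/2$, the sum exceeds $A/2$. Chebyshev's inequality, summed over $n$, bounds the probability of this by $4D_T/A$. ∎

### B.2 Proof of Lemma 2

Put $\bar f=f-\eta_s(f)$. Since $|\bar f|\le1$, the expectation is at most one. For $1\le L\le s$, (2) gives
$$
\gamma_s(\theta\bar f)=\gamma_{s-L}(\theta Q_{s-L,s}\bar f)+\sum_{n=s-L}^{s-1}(\hat\gamma_n-\gamma_n)(\theta Q_{n,s}\bar f).
$$
The first term has mean absolute value at most $\eta_{s-L}(|Q_{s-L,s}\bar f|)\le\beta_{s-L,s}$.

In the $n$th summand, use $|Q_{n,s}\bar f|\le h_{n,s}$ and split the integrand according to whether $h_{n,s}\le K$. By conditional independence, the bounded part contributes at most $KN^{-1/2}\,\mathbb E_Y\Lambda_n=KN^{-1/2}$. By (2), the other part contributes at most $2\kappa_{n,s}(K)$. This proves the bound.

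For the last claim, average over $s$, and let $T\to\infty$, then $K\to\infty$, then $L\to\infty$. ∎

### B.3 Proof of Proposition 1

All implicit constants depend only on $\varphi$ and $R$.

**Truncation.** Let $\tilde h_s=Q_{s,T}\mathbf 1_{\mathcal G}$, a function of the path up to time $s$. Then $0\le\tilde h_s\le h_s$ and $\eta_s(h_s-\tilde h_s)=\rho$. For $s<T$, define
$$
\ell_s=\eta_s(\tilde h_sh_s\mathbf 1\{h_s>K\})=\Pi(W_s\mathbf 1\{W_s>K\}\mathbf 1_{\mathcal G}).
$$
The definition of $\mathcal G$ gives $\sum_s\ell_s\le\varepsilon T$. With $e_s=K^2\delta_s+3K\rho+2\ell_s$, we claim that
$$
\mathbb E_Y|\gamma_s(\theta(\tilde h_s-1))|\le e_s/K,\qquad
\mathbb E_Y|\gamma_s(\theta(\tilde h_s^2-c_s))|\le e_s.\tag{5}
$$

Drop the index $s$ and put $k=h\wedge K$. We have $\eta(h-k)\le\eta(h\mathbf 1\{h>K\})\le\rho+\ell/K$. By Lemma 2 applied to $k/K$, the first expectation is at most
$$
\eta(|\tilde h-k|)+K\delta+1-\eta(k)\le K\delta+\rho+2\eta(h-k)\le e/K.
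$$
For the second, use
$$
|\tilde h^2-k^2|\le\tilde hh\mathbf 1\{h>K\}+2K(h-\tilde h),\qquad c-\eta(k^2)=K\eta(h-k).
$$
Lemma 2 applied to $k^2/K^2$ now gives the bound $(\ell+2K\rho)+K^2\delta+(K\rho+\ell)=e$.

**The martingale and its covariance.** Let $U_s=(M_s,B_s)=(\gamma_s(\tilde h_s),\gamma_s(\omega\tilde h_s))$. This is a martingale in the convex cone $\mathcal K=\{(m,b):|b|\le m\}$, with increments
$$
\Delta_s=\Lambda_s(\hat\zeta_s-\zeta_s)\big((1,\omega)\tilde h_s\big).
$$
Let $\tau$ be the first $s<T$ with $\Lambda_s\vee M_s>A$, or $T$ if there is none. Then $\mathbb P_Y(\tau<T)\le q_A+1/A$.

Write $\iota_s=\mathbf 1\{s\ge t\}$, the value of $\omega^2$ in generation $s$. The conditional covariance of $\Delta_s$ is $S_s/N$, where
$$
S_s=\Lambda_s\begin{pmatrix}\gamma_s(\tilde h_s^2)&\gamma_s(\omega\tilde h_s^2)\\ \gamma_s(\omega\tilde h_s^2)&\iota_s\gamma_s(\tilde h_s^2)\end{pmatrix}-U_sU_s^\top .
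$$
We compare it with
$$
S_s^*=c_sM_s\begin{pmatrix}M_s&B_s\\B_s&\iota_sM_s\end{pmatrix}-U_sU_s^\top
=(c_s-1)U_sU_s^\top+\iota_sc_s\begin{pmatrix}0&0\\0&M_s^2-B_s^2\end{pmatrix}.
$$
The two expressions agree because $B_s=0$ when $\iota_s=0$. Every entry of $S_s-S_s^*$ is either zero or, dropping $s$, of the form
$$
\Lambda\gamma(\theta\tilde h^2)-cM\gamma(\theta\tilde h)
=\Lambda\gamma(\theta(\tilde h^2-c))-c\Lambda\gamma(\theta(\tilde h-1))-c\,\gamma(\tilde h-1)\,\gamma(\theta\tilde h).
$$
On $\{s<\tau\}$, both $\Lambda$ and $|\gamma(\theta\tilde h)|$ are at most $A$. Since $c\le K$, (5) yields
$$
\mathbb E_Y\big[|S_s-S_s^*|\,\mathbf 1\{s<\tau\}\big]=O(Ae_s).\tag{6}
$$

Next, write $\Delta_s=\Delta_s'+\Delta_s''$ by splitting the integrand into its parts on $\{h_s\le K\}$ and $\{h_s>K\}$. Then $|\Delta_s|^2\wedge|\Delta_s|^3\le8(|\Delta_s'|^3+|\Delta_s''|^2)$. On $\{s<\tau\}$, the vector $\Delta_s'$ is an average of $N$ conditionally i.i.d. centered vectors of size $O(AK)$. By (2), $\mathbb E_Y[|\Delta_s''|^2\mathbf 1\{s<\tau\}]\le2A\ell_s/N$. Hence
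$$
\mathbb E_Y\big[(|\Delta_s|^2\wedge|\Delta_s|^3)\mathbf 1\{s<\tau\}\big]=O\big(A^3K^3N^{-3/2}+A\ell_s/N\big).\tag{7}
$$

**Test functions.** For $z=(m,b)\in\mathcal K$, let $F(z)=\varphi(m)(1-b^2/m^2)^j$, with $F(0)=0$. For $0\le v\le R$ and $v'\ge0$, define
$$
\Phi(v,v',z)=e^{-jv'}\,\mathbb EF(G_vz)=e^{-jv'}(1-b^2/m^2)^j\,\mathbb E\varphi(G_vm).
$$
The derivatives of $F$ are bounded on $\mathcal K$, and $\mathbb EG_v^3\le e^{3R}$. Thus the $z$-derivatives of $\Phi$ up to order three are bounded on $\mathcal K$.

By Itô's formula, differentiation in $v$ replaces $\varphi(m)$ by $m^2\varphi''(m)/2$. The second derivatives of $\Phi$ in $(v,v')$ are therefore bounded too, and direct differentiation gives
$$
\partial_v\Phi=\tfrac12z^\top(\nabla_z^2\Phi)z,\qquad
\partial_{v'}\Phi=\tfrac12(m^2-b^2)\,\partial_b^2\Phi.\tag{8}
$$

**Replacement.** Set
$$
\Phi_s(z)=\Phi\Big(\frac1N\sum_{n=s}^{T-1}(c_n-1),\ \frac1N\sum_{n=s}^{T-1}\iota_nc_n,\ z\Big).
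$$
Taylor expansion in $(v,v')$ and (8) give
$$
\Phi_s(U_s)=\Phi_{s+1}(U_s)+\frac1{2N}\operatorname{tr}\big(\nabla^2\Phi_{s+1}(U_s)S_s^*\big)+O(K^2/N^2).
$$
Taylor expansion in $z$ gives
$$
\mathbb E_Y[\Phi_{s+1}(U_{s+1})\mid\mathcal F_s]=\Phi_{s+1}(U_s)+\frac1{2N}\operatorname{tr}\big(\nabla^2\Phi_{s+1}(U_s)S_s\big)+O\big(\mathbb E_Y[|\Delta_s|^2\wedge|\Delta_s|^3\mid\mathcal F_s]\big).
$$
Subtract, multiply by $\mathbf 1\{s<\tau\}$, and sum over $s$. By (6), (7) and $T/N\le R$,
$$
|\mathbb E_Y\Phi_\tau(U_\tau)-\Phi_0(U_0)|=O\big(A(\varepsilon+K\rho+K^2\bar\delta)+A^3K^3N^{-1/2}\big).
$$

Replacing $\tau$ by $T$ costs $O(q_A+1/A)$. Replacing $U_0=(1-\rho,0)$ by $(1,0)$ costs $O(\rho)$. So does replacing $U_T$ by $(\gamma_T(1),\gamma_T(\omega))$, because $\mathbb E_Y\gamma_T(\mathbf 1_{\mathcal G^c})=\rho$. Finally, $\Phi_T=F$ and $\Phi_0(1,0)=e^{-jV'}\mathbb E\varphi(G_V)$, so (3) completes the proof. ∎

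### B.4 Proof of Theorem 2

Take $t=\lfloor uT\rfloor$. Fix $A\ge1$, put $\varepsilon=A^{-2}$, and choose $K\ge2$ as in Assumption 2(iii). Then $\mathbb E\rho\to0$, and Lemma 2 gives $\mathbb E\bar\delta\to0$.

The average $T^{-1}\sum_{s\ge t}(W_s\wedge K)$ is bounded by $K$. With probability tending to one, it lies within $2\varepsilon$ of $(1-u)(1+\sigma^2)$. Its conditional mean $T^{-1}\sum_{s\ge t}c_s$ therefore lies within $3\varepsilon$ of that value, with probability tending to one. The same holds for $u=0$.

On these events, for large $T$, the numbers $V$ and $V'$ are within $O(\varepsilon)$ of $\alpha\sigma^2$ and $\alpha(1-u)(1+\sigma^2)$. Proposition 1 applies with $R=\alpha(4+\sigma^2)+1$, which does not depend on $A$ or $K$. Since $\Phi$ is Lipschitz in $(v,v')$,
$$
\limsup_T\mathbb E\Big|\mathbb E_Y[\varphi(\Lambda_T)H_t^j]-e^{-j\alpha(1-u)(1+\sigma^2)}\mathbb E\varphi(G_{\alpha\sigma^2})\Big|\le C\Big(\limsup_T\mathbb Eq_A+\frac1A\Big),
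$$
with $C$ independent of $A$. Letting $A\to\infty$ shows that the left side is zero.

For $j=0$, the limit is a probability measure on $(0,\infty)$. Convergence on $C_c^\infty(0,\infty)$ thus implies weak convergence in probability, which is the first limit in (4).

For the second limit, take $\varphi(m)=m\chi(m)$, where $\chi$ is a smooth cutoff with values in $[0,1]$. By (1) and $\mathbb E_Y\Lambda_T=1$,
$$
0\le r_t-\mathbb E_Y[\varphi(\Lambda_T)H_t]\le1-\mathbb E_Y\varphi(\Lambda_T).
$$
The right side converges to $1-\mathbb E\varphi(G_{\alpha\sigma^2})$, which tends to zero as $\chi\uparrow1$. The case $j=1$ now gives the result. ∎

### B.5 Proof of Proposition 2

Here $M_s=\gamma_s(h_s)>0$ and $B_s=\gamma_s(\omega h_s)$, without truncation.

**The refresh probability.** For $s\ge t$, the functions $(1+\omega)h_s$ and $(1-\omega)h_s$ have product zero. Only pairs of distinct particles contribute to the product of their empirical means, so
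$$
\mathbb E_Y[M_{s+1}^2-B_{s+1}^2\mid\mathcal F_s]=(1-1/N)(M_s^2-B_s^2).
$$
This is a case of the two-particle identities in [6, 14]. With (3), it gives $\mathbb E_Y[M_T^2H_t\mid\mathcal F_t]\le M_t^2$. For any $A>0$, considering whether $M_T\le AM_t$ shows that
$$
M_TH_t\le\sqrt{AM_tM_T}+\frac{M_T^2H_t}{AM_t}.
$$
Hence $r_t\le\sqrt A\,\mathcal A_t+1/A$. Take $A=\mathcal A_t^{-2/3}$.

**One step.** Fix $s$, condition on $\mathcal F_s$, and drop the index. Put
$$
k=h\wedge K,\quad v=\operatorname{Var}_\zeta(k),\quad \Xi=\frac{\hat\zeta(h)}{\zeta(h)}=\frac{M_{s+1}}{M_s},\quad D=(\hat\zeta-\zeta)(k),\quad a_s=1-\mathbb E\sqrt\Xi\ge0 .
$$
Both $k$ and $h-k$ are nondecreasing functions of $h$, so $\operatorname{Cov}_\zeta(h,k)\ge v$. Independence of the particles gives
$$
\mathbb E[(\Xi-1)D]\ge\frac v{N\zeta(h)},\qquad
\mathbb E[(\Xi+1)D^2]\le\frac{2v}N+\frac{K^2}{N^2}.
$$
Since $\mathbb E(\sqrt\Xi-1)^2=2a_s$, Cauchy–Schwarz gives $(\mathbb E[(\Xi-1)D])^2\le4a_s\,\mathbb E[(\Xi+1)D^2]$. Using $x^2/(2x+y)\ge x/2-y/4$ and $N\ge K^2$, we obtain
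$$
Na_s\ge\frac{v-1/2}{8\,\zeta(h)^2}.
$$
Let $\mathcal E_s=\{\zeta(h)\le2,\ v\ge\operatorname{Var}_\eta(k)-1/2\}$. As $\eta(k)\le1$, on $\mathcal E_s$ we have
$$
Na_s\ge b_s:=\tfrac1{32}\big(\eta(k^2)-2\big)_+ .
$$
Note that $\eta(k^2)=\Pi(\psi_K(W_s))$ and $b_s\le K^2\le N$.

**The exceptional event.** Truncating $h_s$ at $K'$ and applying Lemma 2 gives
$$
d_s:=\mathbb E_Y|M_s-\Lambda_s|=\mathbb E_Y\big[\Lambda_s|\zeta_s(h_s)-1|\big]\le K'\delta_s+2\kappa_{s,T}(K').
$$
Applying Lemma 2 to $k/K$ and $k^2/K^2$ gives $\mathbb E_Y[\Lambda_s|v-\operatorname{Var}_\eta(k)|]\le3K^2\delta_s$. By Markov's inequality,
$$
\mathbb E_Y[M_s\mathbf 1_{\mathcal E_s^c}]\le d_s+\mathbb E_Y[\Lambda_s\mathbf 1_{\mathcal E_s^c}]\le2d_s+6K^2\delta_s .
$$

**Iteration.** For $s\ge t$, let $m_s=\mathbb E_Y\sqrt{M_tM_s}$. Then $m_t=1$ and $m_T=\mathcal A_t$. By Cauchy–Schwarz,
$$
m_{s+1}=m_s-\mathbb E_Y\big[a_s\sqrt{M_tM_s}\big]\le\Big(1-\frac{b_s}N\Big)m_s+\frac{K^2}N\sqrt{2d_s+6K^2\delta_s}.
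$$
Iterating proves the bound. ∎

### B.6 Proof of Lemma 3

Work with the two-sided process, and let $\bar\eta_s$ be the law of $X_s$ given all observations before time $s$. Let $\mathbb Q$ be the law of $(x,Y)$, where $x\sim\bar\eta_0$ is conditionally independent of $Y_{0:\infty}$ given the earlier observations. Define
$$
\bar h_n(x)=\frac{p_{0,n}(x)}{\bar\eta_0(p_{0,n})},\qquad
\mathcal L_n=\frac{\bar\eta_0(p_{0,n})}{\mu(p_{0,n})}.
$$

Apply Lemma 4 of Appendix D conditionally on the past. It shows that $\mathcal L_n$ has an almost sure limit in $(0,\infty)$. It also shows that $\bar h_n$ is a nonnegative $\mathbb Q$-martingale whose limit $\bar h_\infty$ has mean one. Consequently, $\bar h_\infty$ is the density of the law of $(X_0,Y)$ with respect to $\mathbb Q$. Equivalently, it is the density of $\mathrm{Law}(X_0\mid Y)$ with respect to $\bar\eta_0$.

Let $\bar W_{s,n}$ and $\bar W_s$ be the shifts by $s$ of $\bar h_{n-s}(X_0)$ and $\bar h_\infty(X_0)$. The process $(X,Y)$ is ergodic, so $(\bar W_s)$ is stationary and ergodic. Its mean is $\mathbb Q(\bar h_\infty^2)=1+\sigma^2$. Moreover, $\bar W_{s,n}\to\bar W_s$ almost surely, so $\bar W_s^*=\sup_n\bar W_{s,n}$ is finite. Bayes' rule gives
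$$
W_{s,n}=\bar W_{s,n}\,\mathcal L_n/\mathcal L_s.\tag{9}
$$
Thus $W_{s,n}\le\bar W_s^*\sup_k\mathcal L_k/\inf_k\mathcal L_k$, which proves tightness. Convergence in probability follows from (9) and stationarity.

Now suppose $\sigma^2<\infty$. Cauchy–Schwarz and Doob's inequality give
$$
\mathbb E\bar W_0^*=\mathbb Q\big(\bar h_\infty\sup_n\bar h_n\big)\le2(1+\sigma^2).
$$
By dominated convergence and stationarity, $T^{-1}\sum_{s<T}\mathbb E|\bar W_{s,T}-\bar W_s|\to0$. Also, by (9),
$$
\frac1T\sum_{s<T}|W_{s,T}-\bar W_{s,T}|\le\frac1T\sum_{s<T}\bar W_s^*\,\sup_{n\ge s}|\mathcal L_n/\mathcal L_s-1| .
$$
The supremum tends to zero as $s\to\infty$, and the averages of $\bar W_s^*$ converge by the ergodic theorem. The right side therefore tends to zero almost surely. ∎

### B.7 Proof of Theorem 1

We first check Assumption 2(i), (ii) and (iv), which do not need $\sigma^2<\infty$.

For (i), let $\nu_s=\mathrm{Law}(X_s\mid X_{s-L},Y_{s-L:s-1})$ and $\nu_s'=\mathrm{Law}(X_s\mid Y_{s-L:s-1})$. By the Markov property, $\mathbb E\beta_{s-L,s}=\mathbb E\|\nu_s-\eta_s\|$ and $\eta_s=\mathbb E[\nu_s\mid Y_{0:s-1}]$. The triangle inequality and Jensen's inequality give
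$$
\mathbb E\beta_{s-L,s}\le2\,\mathbb E\|\nu_s-\nu_s'\|.
$$
By stationarity, the right side does not depend on $s$. By Lemma 5 of Appendix D and dominated convergence, it tends to zero as $L\to\infty$.

Condition (ii) follows from $\mathbb E\kappa_{s,n}(K)=\mathbb P(W_{s,n}>K)$ and the tightness in Lemma 3. Condition (iv) is Lemma 1(a).

(a) Lemma 3 and the ergodic theorem give the first part of (iii). For the second part, use $w\mathbf 1\{w>K\}\le2(w-K/2)_+$. The latter function is Lipschitz, so its average along $(W_s)$ converges in probability to $2\,\mathbb E(\bar W_0-K/2)_+$. This is below $\varepsilon$ for large $K$. Theorem 2 applies.

(b) Let $t=\lfloor uT\rfloor$ and use Proposition 2. By Jensen's inequality, the mean of its second term is at most
$$
\frac{K^2T}N\Big((2K'+6K^2)\,\mathbb E\bar\delta+4\sup_{s\le n}\mathbb P(W_{s,n}>K')\Big)^{1/2}.
$$
This tends to zero as $T\to\infty$ and then $K'\to\infty$.

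The function $\psi_K$ is bounded and Lipschitz. By Lemma 3 and the ergodic theorem, $T^{-1}\sum_{s\ge t}\psi_K(W_s)$ converges in $L^1$ to $(1-u)\mathbb E\psi_K(\bar W_0)$. So does its conditional mean given the data. Hence
$$
\limsup_T\mathbb E\mathcal A_t\le\exp\Big(-\frac{\alpha(1-u)}{32}\big[\mathbb E\psi_K(\bar W_0)-2\big]\Big).
$$
As $K\to\infty$, monotone convergence gives $\mathbb E\psi_K(\bar W_0)\to1+\sigma^2=\infty$. Thus $\mathbb E\mathcal A_t\to0$. This implies $r_t\to0$ in probability, and the case $u=0$ gives $\mathbb E\sqrt{\Lambda_T}\to0$. ∎

## Appendix C: Proof of Proposition 3

**(a) Linear Gaussian models.** For $0<v\le1$,
$$
1+\chi^2\big(\mathcal N(m,v)\,\|\,\mathcal N(0,1)\big)=\frac{e^{m^2/(2-v)}}{\sqrt{v(2-v)}}.
$$
Its mean over $m\sim\mathcal N(0,1-v)$ is $1/v$. By simultaneous diagonalization, in a jointly Gaussian model the expected value of $1+\chi^2(\text{posterior}\,\|\,\text{prior})$ is the prior covariance determinant divided by the posterior one. Here $\Gamma_{\rm s}\succ0$, since revealing $(Y_0,X_1)$ as well as the past leaves a positive definite covariance for $X_0$. Theorem 1 gives the claim for the stationary model.

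Now let $\mu=\mathcal N(0,\Gamma_{\rm p})$. We use the steady-state Kalman theory [1, Chapters 4–5]. The prediction errors satisfy $\epsilon_{s+1}=\mathbf F\epsilon_s+\text{fresh noise}$, with $\mathbf F$ stable. Together with the innovations $I_s$, they form a stationary ergodic Gaussian process, and $(\epsilon_s,I_s,I_{s+1},\dots)$ is independent of $Y_{0:s-1}$.

It follows that $W_{s,n}$ is the shift of $W_{0,n-s}$ along this process. The martingale $h_{0,n}$ has second moments increasing to $\det\Gamma_{\rm p}/\det\Gamma_{\rm s}$, so it is uniformly integrable. The proof of Lemma 3 then applies with $\bar\eta_0=\mu$ and $\mathcal L_n=1$. As in Appendix B.7, this gives Assumption 2(ii)–(iv).

For (i), $\beta_{s,s+L}$ is the distance between the conditional law of $(\epsilon_s,\epsilon_{s+L})$ given $I_{s:s+L-1}$ and the product of its marginals. This law is Gaussian, with marginal covariances between $\Gamma_{\rm s}$ and $\Gamma_{\rm p}$. Since $\epsilon_{s+L}$ is independent of these innovations, the cross-covariance is $\mathbf F^L\Gamma_{\rm p}\to0$. Thus (i) holds and Theorem 2 applies.

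**(b) Log-concave likelihoods.** By Lemma 3 and Fatou's lemma, it suffices to bound $\mathbb EW_{s,n}$ uniformly over $1\le s<n$. Write $e^{-\Psi}$ for the density of $\eta_s$. It is a Gaussian convolution, so $\nabla^2\Psi\preceq\Sigma^{-1}$. It is also proportional to the stationary Gaussian density times
$$
x\mapsto\mathbb E\Big[\prod_{k<s}g(X_k,y_k)\,\Big|\,X_s=x\Big],
$$
with the observed values $y_k$ held fixed. This function is log-concave by Prékopa's theorem. Hence $\nabla^2\Psi\succeq cI$ for a constant $c>0$ independent of $s$ and the data.

Let $f_z(x)$ be the density of $z=(Y_s,X_{s+1})$ given $X_s=x$. The observations $Y_{s:n-1}$ depend on $X_s$ only through $z$. The data processing inequality for $\chi^2$ gives
$$
\mathbb E[W_{s,n}\mid Y_{0:s-1}]\le\int\frac{\eta_s(f_z^2)}{\eta_s(f_z)}\,dz .
$$
We restrict the denominator to a small set and apply Jensen's inequality, leaving a pairwise $\chi^2$-divergence. Xu et al. [26] use this step to bound the error of an empirical score estimator.

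Let $\mathcal B_x$ be the ball of radius $a/3$ centered at $x-\frac{2a}3\nabla\Psi(x)/|\nabla\Psi(x)|$, and let $b$ be its volume. Then
$$
\frac1{\eta_s(f_z)}\le\frac1{b^2}\int_{\mathcal B_x}\frac{e^{\Psi(x')}}{f_z(x')}\,dx',
$$
and consequently
$$
\int\frac{\eta_s(f_z^2)}{\eta_s(f_z)}\,dz\le\frac1{b^2}\int\!\!\int_{\mathcal B_x}e^{\Psi(x')-\Psi(x)}\int\frac{f_z(x)^2}{f_z(x')}\,dz\,dx'\,dx .
$$
The innermost integral equals $\big(1+\chi^2(g(x,\cdot)\|g(x',\cdot))\big)\exp(|\Sigma^{-1/2}\mathbf A(x-x')|^2)$. It is bounded because $|x-x'|\le a$. If $x_*$ minimizes $\Psi$, the two Hessian bounds give, for $x'\in\mathcal B_x$,
$$
\Psi(x')-\Psi(x)\le-\tfrac a3|\nabla\Psi(x)|+C\le-\tfrac{ac}3|x-x_*|+C .
$$
The integral is therefore bounded uniformly.

**(c) Poisson counts.** Put $g_y=g(\cdot,y)$. Since $\bar h_n$ is a uniformly integrable martingale,
$$
1+\sigma^2\ge\mathbb Q(\bar h_1^2)=\mathbb E\sum_{y\ge0}\frac{\bar\eta_0(g_y^2)}{\bar\eta_0(g_y)}.
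$$
We show that the sum diverges for every past, allowing constants to depend on that past.

The density $e^{-\Psi}$ of $\bar\eta_0$ is a Gaussian convolution, so $\Psi$ is bounded below and $\Psi''\le1/\Sigma$. Hence $\Psi(x)\le C(1+x^2)$. The inequality
$$
\inf\Psi\le\Psi(x-\Sigma\Psi'(x))\le\Psi(x)-\Sigma\Psi'(x)^2/2
$$
then gives $|\Psi'(x)|\le C(1+|x|)$. For $y\ge1$,
$$
g_y(\log y+v)=g_y(\log y)\,e^{-y(e^v-1-v)},\qquad g_y(\log y)\sim(2\pi y)^{-1/2}\quad\text{as }y\to\infty.
$$
On $|v|\le y^{-1/4}$, the density at $\log y+v$ is $(1+o(1))e^{-\Psi(\log y)}$, uniformly in $v$. Outside this interval, the exponential factor is at most $e^{-\sqrt y/3}$ for large $y$, which is $o(y^{-1/2}e^{-\Psi(\log y)})$. Laplace's method gives
$$
\frac{\bar\eta_0(g_y^2)}{\bar\eta_0(g_y)}\sim\frac{g_y(\log y)}{\sqrt2}\sim(4\pi y)^{-1/2},
$$
which is not summable. ∎

## Appendix D: Auxiliary Lemmas

Both lemmas assume $g>0$ and $\|P^n(x,\cdot)-\mu\|\to0$ for all $x$. Let $\mathsf P_\nu$ be the law of $Y_{0:\infty}$ when $X_0\sim\nu$. The first lemma also appears in [22], and we include its short proof.

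**Lemma 4 (Equivalence of observation laws).** All the laws $\mathsf P_\nu$ are equivalent. Consequently, $\nu'(p_{0,n})/\nu(p_{0,n})$ is a uniformly integrable $\mathsf P_\nu$-martingale with a limit in $(0,\infty)$.

*Proof.* Suppose $\mathsf P_\nu(E)=0$. Let $E_n$ be the set of tails $y_{n:\infty}$ at which the section of $E$ has positive $\lambda^{\otimes n}$-measure. Given the signal, $Y_{0:n-1}$ has a positive density and is independent of $Y_{n:\infty}$. Therefore $\mathsf P_{\nu P^n}(E_n)=0$, and
$$
\mathsf P_{\nu'}(E)\le\mathsf P_{\nu'P^n}(E_n)\le\|\nu'P^n-\nu P^n\|\to0 .
$$
The second claim is the martingale convergence theorem for densities. ∎

**Lemma 5 (Filter stability; van Handel [22, Section 5]).** For every $x$, the conditional laws of $X_n$ given $Y_{0:n}$, computed from the initial laws $\delta_x$ and $\mu$, have total variation distance tending to zero $\mathsf P_{\delta_x}$-almost surely. Applying $P$ gives the same conclusion for the predictors.
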